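# Unbounded Multistability in the Neural Feedback-Triad

Claude

*Autonomous unpublished manuscript*

*With positive feed-forward and lateral weights, the threshold-linear feedback-triad reduces to $x_t=\max\{0,1+\eta x_{t-2}+\xi x_{t-3}\}$. We ask how many stable rhythms one such circuit can hold, and prove that no bound is valid for all weights. Put $\eta=-h$. In a layer of width of order $h^3$ along a curve ending at $(\eta,\xi)=(0,1)$, the fraction of parameters with at least any prescribed number of attracting cycles tends to one as $h\to0^+$. For most small $h$, suitable values of $\xi$ give at least $c/[h\log^5(1/h)]$ attracting cycles, all with different periods. In contrast, a linearly stable fixed point attracts every trajectory.*

A neural circuit with several stable rhythms can retain a record of its past without changing a synapse, and such multistability has long been considered as a basis for memory [1]. The feedback-triad, two loops joined by a one-way lateral connection, is a recurring motif of vertebrate visual pathways. Caudill, Brandt, Nussinov, and Wessel reduced a model of it to two effective weights and found coexisting attractors numerically [2]. Their observation raises the question of how many rhythms a single triad can store.

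In this Letter, we show that this number is unbounded, although the neurons, delays, and transfer function are fixed. Earlier routes to many neural attractors vary the delay [3], the network [4], or the transfer function [5]. Many attractors also occur near homoclinic tangencies [6] and in weakly dissipative maps [7]. The closest work is Simpson's on a four-parameter family of planar piecewise-linear maps. He found infinitely many attracting cycles at points of codimension three [8], and scaling laws near points of codimension three and four [9]. The triad has only two parameters. Our mechanism needs only a fold of limit cycles in a continuum limit, and it operates at most parameters in a layer beside the fold. It is a nonsmooth relative of the resonances studied by Chenciner [10].

Let $w_{ij}$ be the weight from neuron $j$ to neuron $i$. For positive $w_{21},w_{31},w_{23}$ and unit input and delay, the activity of neuron 1 obeys [2]

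$$x_t=[1+\eta x_{t-2}+\xi x_{t-3}]_+,\tag{1}$$

where $[u]_+=\max\{0,u\}$, $\eta=w_{12}w_{21}+w_{13}w_{31}$, and $\xi=w_{12}w_{23}w_{31}$. Initial activities are nonnegative. Let $N(\eta,\xi)$ be the number of different least periods among the asymptotically stable cycles of Eq. (1). We prove three statements.

**(A)** *Throughout the region $\xi^2-1<\eta<1-|\xi|$ of linear stability, every trajectory converges to $x^*=1/(1-\eta-\xi)$.*

**(B)** *There is an analytic function $\xi_*(h)=1+\gamma_*h+O(h^2)$, with $0.16<\gamma_*<0.18$, that has the following property. For every $K>0$ and every $n$, the fraction of $\xi\in(\xi_*(h)-Kh^3,\xi_*(h))$ with $N(-h,\xi)\ge n$ tends to one as $h\to0^+$.*

**(C)** *There is $c>0$ such that, for every sufficiently small $h_0>0$ and at least 99% of $h\in[h_0/2,h_0]$,*

$$N(-h,\xi)\ \ge\ \frac{c}{h\log^5(1/h)}$$

*on some interval of values of $\xi$ within $h^3$ of $\xi_*(h)$.*

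Fractions refer to Lebesgue measure. The point $(0,1)$ is a corner of the region in (A), so each of its neighborhoods contains both globally convergent triads and triads with arbitrarily many rhythms.

We begin with the convergent region. Statement (A) was noted without proof in [2], and it follows from an explicit multiplier of Zames–Falb type [11]. If $\eta\ge0$, then $|\eta|+|\xi|<1$ and convergence follows by contraction. Otherwise write $(\eta,\xi)=\vartheta(k^2-1,k)$ with $0<\vartheta<1$ and $|k|<1$. Define

$$P(z)=1-\eta z^2-\xi z^3=1-\vartheta+\vartheta P_0(z),\qquad P_0(z)=(1+kz+z^2)(1-kz),$$

$$\Lambda(z)=1-m_1z-m_3z^3,\qquad m_1=\frac{|k|(1-k^2)}{2+k^2},\qquad m_3=[-k]_+ .$$

Then $m_1+m_3\le3|k|/(2+k^2)<1$. On $|z|=1$, expansion gives

$$\operatorname{Re}(P_0\overline\Lambda)=(2\operatorname{Re}z+k)^2\times
\begin{cases}(1-k^2)/(2+k^2),&k\le0,\\ (1+2k^2)/(2+k^2)-k\operatorname{Re}z,&k>0.\end{cases}$$

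This is nonnegative because $1+2k^2-k(2+k^2)=(1-k)(1-k+k^2)$. Since $\operatorname{Re}\Lambda>0$, we have $\operatorname{Re}(P/\Lambda)\ge c>0$ on the circle.

Let $z$ act as the unit delay on $d_t=x_t-x^*$, with $d_t=0$ for $t<0$. The filter $P/\Lambda$ is causal and stable, so Parseval's identity, applied to $\Lambda d$ truncated at time $n$, gives

$$\sum_{t\le n}(Pd)_t(\Lambda d)_t\ge c\sum_{t\le n}(\Lambda d)_t^2 .$$

For $t\ge3$, $(Pd)_t$ is nonnegative and vanishes unless $x_t=0$. In that case $(\Lambda d)_t\le-x^*(1-m_1-m_3)<0$. The left side is therefore bounded above. Hence $\Lambda d$ and $d$ are square summable, which proves (A).

To study the corner, we put $\eta=-h$, $\xi=1+\gamma h$, and $u=h(x_t,x_{t+1},x_{t+2})$. Three time steps give

$$\begin{aligned}u_1^+&=[u_1+h(1+\gamma u_1-u_2)]_+,\\ u_2^+&=[u_2+h(1+\gamma u_2-u_3)]_+,\\ u_3^+&=[u_3+h(1+\gamma u_3-u_1^+)]_+.\end{aligned}\tag{2}$$

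The continuum limit consists of three channels that inhibit one another cyclically,

$$\dot u_i=1+\gamma u_i-u_{i+1}\qquad(i\bmod 3),\tag{3}$$

where a silent channel stays at zero while its input is negative.

A *round* of this flow starts at $(1,r,0)$. In its first stage all channels are active, until the trajectory reaches a point $(0,v,w)$ at time $\Delta$. In its second stage $u_1=0$, until the trajectory reaches $(0,1,R)$ at time $T$. Relabeling the channels starts the next round, with $R$ in place of $r$.

We restrict attention to $10\le r\le40$ and $0.16\le\gamma\le0.18$, and put $s(r)=r-1-\gamma$. In the first stage, $\dot u_1\le-s(r)$, $0<\dot u_2\le1+\gamma u_2$, and $0\le\dot u_3\le1+\gamma u_3$. Consequently

$$\Delta\le1/s(r)<0.12,\quad e^{\gamma\Delta}<1.025,\quad 0<w<0.13,\quad r<v<r+0.35.\tag{4}$$

In the second stage $u_3$ increases and $e^{-\gamma t}\dot u_2$ decreases linearly. Thus $u_2$ rises and then falls transversally through 1, with $R>1+\gamma$. The functions $R,T,\Delta$ are therefore analytic in $(r,\gamma)$.

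*There is a point $(r_*,\gamma_*)$ inside this rectangle at which*

$$R=r,\quad R_r=1,\quad R_{rr}>0,\quad R_\gamma>0,\quad T_r>0,\quad -1<\lambda:=\Delta_r/T_r<0.\tag{5}$$

To prove this, we first compute derivatives. Let $\partial$ denote $\partial_r$ or $\partial_\gamma$ at fixed time, and put $\Omega=\dot u_3\,\partial u_2-\dot u_2\,\partial u_3$. This quantity is continuous at $t=\Delta$, because $(\dot u_2,\dot u_3)$ is. It satisfies $\Omega(T)=s(R)\,\partial R$. In the first stage the linearized flow sends a vector $(z_i)$ to $e^{\gamma t}(E_0z_i-E_1z_{i+1}+E_2z_{i+2})$, where

$$E_j(t)=\sum_{n\ge0}\frac{(-1)^nt^{3n+j}}{(3n+j)!}.$$

For $t\le\Delta$ we have $0.999<E_0\le1$, $0\le E_1\le t$, and $0\le E_2\le t^2/2$.

For $\partial=\partial_\gamma$, variation of constants and Eq. (4) give $\partial u_2(\Delta)>9\Delta$ and $\partial u_3(\Delta)<\Delta/2$. At that time $\dot u_3\ge1$ and $0<\dot u_2<9$, so $\Omega(\Delta)>0$. In the second stage,

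$$\dot\Omega-2\gamma\Omega=u_2-u_3+u_3^2>0 .$$

Hence $R_\gamma>0$ throughout the rectangle.

For $\partial=\partial_r$, $\Omega$ is the first component of the cross product $n=\partial u\times\dot u$. This vector starts at $(0,0,s(r))$ and obeys $\dot n_i=2\gamma n_i+n_{i-1}$ in the first stage. Afterwards $\dot\Omega=2\gamma\Omega$. Therefore

$$s(R)R_r=e^{2\gamma T}E(\Delta)\,s(r),\qquad E(t)=\sum_{n\ge0}\frac{t^{3n+1}}{(3n+1)!}.\tag{6}$$

To locate the fold, we use

$$H(u_2,u_3)=\frac{1+\gamma+\gamma^2u_2}{1+\gamma u_3}+\log(1+\gamma u_3),\qquad
\frac{\partial H}{\partial u_3}=-\frac{\gamma^2\dot u_2}{(1+\gamma u_3)^2}.\tag{7}$$

It is constant in the second stage. In the first, $\dot H=\gamma^2u_1\dot u_2/(1+\gamma u_3)^2$ lies between $0$ and $\gamma^2\dot u_2$. With $Z=1+\gamma r$, it follows that

$$\Theta\le H(1,R)-H(1,r)\le\Theta+0.35\gamma^2,\qquad
\Theta=1+\gamma Z-\frac{1+\gamma+\gamma^2}{Z}-\log Z .$$

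The middle expression has the sign of $R-r$. For $\gamma=0.16$, the values of $\Theta$ at $r=10,20,40$ are $0.0045$, $-0.0454$, and $0.0223$, to four decimals. For $\gamma=0.18$, its minimum is attained at the larger root $Z\approx3.768$ of $0.18Z^2-Z+1.2124$, and exceeds $0.029$.

Thus $\min_r(R-r)$ vanishes at some $\gamma_*\in(0.16,0.18)$. Since $R_\gamma>0$, we have $R>r$ on the edges $r=10$ and $r=40$. The minimum is therefore interior, and $R_r=1$ there.

At this point Eq. (6) gives $e^{\gamma T}\le\Delta^{-1/2}$. Differentiating $u_3(T)=R$ and $u_1(\Delta)=0$ yields

$$T_r=\frac{1-e^{\gamma T}E_2(\Delta)}{1+\gamma r}>\frac{0.97}{1+\gamma r}>0.1,\qquad
\Delta_r=-\frac{e^{\gamma\Delta}E_1(\Delta)}{v-1}\in(-0.02,0).$$

Finally, the logarithmic derivative of Eq. (6), together with $E_1\le E$ and $E'<1.001$, gives

$$R_{rr}=2\gamma T_r+\frac{E'(\Delta)}{E(\Delta)}\Delta_r>\frac{1.94}{r+6.25}-\frac{1.03}{r-1}>0 .$$

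This proves Eq. (5).

In discrete time, a round also depends on where its two switching events fall between clock ticks. Let $\mathsf A$ be the affine map (2) without rectification. Let $\mathsf P$ be the planar affine map given by its first two lines with $u_3=0$. Their real powers $\mathsf A^{t/h}$ and $\mathsf P^{t/h}$ are flows, analytic in $(h,\gamma)$, that reduce at $h=0$ to the two stages above.

While the third channel is silent, we write the $n$th triple as $(\mathsf P^{n-\phi}(1,r),0)$. This defines coordinates $(\phi,r)$. By transversality, the following description is exact for small $h$ and $(r,\gamma)$ near the fold.

The third channel stays silent through $n=\lfloor\phi\rfloor$. With $\sigma=\{\phi\}$ the fractional part, the subsequent triples are $\mathsf A^{n-\phi}J_1$, where

$$J_1=\mathsf A^{\sigma}\big(\mathsf P^{-\sigma}(1,r),0\big).$$

Define the next switching time $\psi$ by $\mathsf A^{\psi-\phi}J_1=(0,v,w)$, and put $\sigma'=\{\psi\}$. At $n=\lfloor\psi\rfloor$, the next value of the first channel is rectified to zero. We then shift the grouping by one time unit, so that the triple becomes $(u_2,u_3,0)$. Later triples are $(\mathsf P^{n-\psi}J_2,0)$, where

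$$J_2=\mathsf P^{\sigma'}\pi\,\mathsf A^{-\sigma'}(0,v,w),\qquad \pi u=(u_2,u_3).$$

The new coordinates are given by $\mathsf P^{\phi^+-\psi}J_2=(1,r^+)$.

An orbit of this return map with $\phi_q=\phi_0+p$ and $r_q=r_0$, for an integer $p$, gives a cycle of Eq. (1) of period $3p+q$. In round $k$ exactly one channel falls silent, at a time congruent to $k$ modulo 3. Any period containing $q'$ rounds thus has the form $3p'+q'$, so $3p+q$ is the least period when $p$ and $q$ are coprime. Asymptotic stability also carries over to Eq. (1), because during a silent stage one step of Eq. (2) returns all nearby states to the plane $u_3=0$.

The dependence on $\sigma$ and $\sigma'$ is weak. Continuity of the rectifier gives $J_1=(1,r,0)$ at $\sigma=0,1$, and $J_2=(v,w)$ at $\sigma'=0,1$. The coefficient of $h^j$ in $J_1$ is a polynomial in $\sigma$ of degree at most $j$, and likewise for $J_2$. The first corrections are therefore multiples of $h^2\sigma(1-\sigma)$ and $h^2\sigma'(1-\sigma')$.

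The second multiple can be read off from Eq. (3). Running backward from $(0,v,w)$ for a time $t$, and then forward without the inhibition by $u_1$, changes $(v,w)$ by $(0,(v-1)t^2/2)+O(t^3)$. Hence

$$J_2=\big(v,\ w-\tfrac12(v-1)h^2\sigma'(1-\sigma')\big)+O(h^3).\tag{8}$$

We can now write $\psi=\phi+\tilde\Delta/h$, $\phi^+=\phi+\tilde T/h$, and $r^+=\tilde R$. The functions with tildes are analytic in $(r,\gamma,h,\sigma,\sigma')$ and reduce to $\Delta,T,R$ at $h=0$. Moreover, $\tilde\Delta$ does not involve $\sigma'$.

By Eq. (5), the fold continues to an analytic family $(r_h,\gamma_h)$ of folds of $\tilde R|_{\sigma=\sigma'=0}$. With derivatives evaluated there, substitute

$$r=r_h+\frac{hy}{\tilde T_r},\qquad \gamma=\gamma_h+\frac{h^2(\mu-\mu_0)}{\tilde T_r\tilde R_\gamma}.$$

Let $B(\phi)=\{\phi\}(1-\{\phi\})-1/6$, and choose the constant $\mu_0$ to absorb the terms $1/6$. For bounded $y$ and $\mu$, Taylor expansion gives

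$$\phi^+=\phi+\omega+y+hF,\qquad y^+=y+h(\mu+G),\tag{9}$$

$$\begin{aligned}G&=\kappa y^2+g_1B(\phi)+g_2B(\psi)+O_1(h),\\ F&=f_0(y,\mu)+f_1B(\phi)+f_2B(\psi)+O_1(h),\\ \psi&=\phi+\delta+\lambda y+O_1(h).\end{aligned}\tag{10}$$

Here $h\omega$ and $h\delta$ are the values of $\tilde T$ and $\tilde\Delta$ at the fold. The polynomial $f_0$ and the remaining coefficients are independent of $h$. Equation (5) gives $\kappa=R_{rr}/(2T_r)>0$. Equation (8) gives $g_2\neq0$, since $\partial R/\partial w\ne0$ by Eq. (7).

Each remainder $O_1(h)$ is 1-periodic in $\phi$ and smooth away from the *corners* $\phi\in\mathbb Z$ and $\psi\in\mathbb Z$. It is continuous across them, because the values at $\sigma,\sigma'=0,1$ match. Its size and its Lipschitz constant in $(\phi,y,\mu)$ are thus $O(h)$.

We define $\xi_*(h)$ as the value of $1+\gamma h$ at $\mu=0$, so that

$$\xi=\xi_*(h)+h^3\mu/(\tilde T_r\tilde R_\gamma).\tag{11}$$

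The source of multistability is the multiplication formula for Bernoulli polynomials,

$$\frac1q\sum_{j=0}^{q-1}B(\theta+j/q)=\frac{B(q\theta)}{q^2}.\tag{12}$$

It suggests that a rotation number $p/q$ is locked on a $\mu$-interval of length about $q^{-2}$ near $-\kappa(p/q-\omega)^2$. The sum of these lengths diverges, so the intervals should overlap heavily. We now prove a precise version, valid for denominators almost as large as $1/h$.

Fix $Y\ge1$; constants below may depend on it. Let $L$ be a sufficiently large fixed integer, and let $\|\cdot\|$ denote distance to the integers. Given $Q$ and $D\ge1$, call a reduced fraction $\rho=p/q$ *admissible* if:

1. $Q\le q<2Q$ and $-Yq\le p-q\omega\le-L$;
2. $\zeta=q\delta+\lambda(p-q\omega)$ satisfies $\|\zeta\|\ge\|\lambda\|/2$;
3. for all $\theta$, all $n\le q$, and all 1-periodic $V$ of bounded variation,
$$\Big|\sum_{k=0}^{n-1}V(\theta+k\rho)-n\int_0^1V\Big|\le D\operatorname{Var}V .$$

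Condition 2 holds for at least one of any two consecutive numerators. It avoids the pinch points typical of piecewise-linear locking regions [12]. Condition 3 always holds with $D=2Q$.

**(D)** *There are $c_1,c_2>0$ such that the following holds when $Q$ is sufficiently large and $\varepsilon=hQD^2\le c_1$. Each admissible $\rho$ has an interval $I_\rho$ of values of $\mu$, of length at least $c_2Q^{-2}$, on which Eq. (1) has an attracting cycle of least period $3p+q$. On this interval,*

$$\mu=-\kappa(\rho-\omega)^2+O(Q^{-2}+hD^2).\tag{13}$$

*Moreover, the intervals of all admissible fractions with $p-q\omega\ge-L-2$ lie in a single interval of length $O(Q^{-2})$.*

To prove (D), we construct a closed curve of periodic orbits, allowing $\mu$ to vary along it. This adapts the device of translated curves [13]. Write

$$\nabla V(\theta)=V(\theta+\rho)-V(\theta),\qquad \langle V\rangle(\theta)=\frac1q\sum_{k<q}V(\theta+k\rho),$$

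$$\mathcal SV(\theta)=-\frac1q\sum_{n<q}\sum_{k<n}(V-\langle V\rangle)(\theta+k\rho),$$

where sums start at zero. Integrals will be over one period. Then $\nabla\mathcal SV=V-\langle V\rangle$, $\langle\mathcal SV\rangle=0$, and

$$\Big|\langle V\rangle-\int V\Big|\le\frac{\operatorname{Var}V}{q},\qquad|\mathcal SV|\le2D\operatorname{Var}V.\tag{14}$$

The $L^2$ adjoint $\mathcal S^*$ is the same operator for $-\rho$, and obeys the same bound.

Put $y_\rho=\rho-\omega$. Along any sequence $\phi_k=\theta+k\rho+O(1/Q)$, $y_k=y_\rho+O(1/Q)$ that avoids the corners,

$$\sum_{k<n}G_\phi=O(D)\quad(n\le q),\qquad\sum_{k<q}G_\phi=O(1).\tag{15}$$

Indeed, $G_\phi=g_1B'(\phi)+g_2B'(\psi)+O(h)$. The upper and lower envelopes of $B'$ over windows of length $O(1/Q)$ have bounded variation and mean $O(1/Q)$. Applying condition 3 and Eq. (14) to them gives Eq. (15).

Let $C_0=\kappa(Y+1)^2+|g_1|+|g_2|+1$. Consider triples of 1-periodic functions $(U,W,M)$ with $\nabla M=0$ and

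$$|U|,\ |W|,\ \operatorname{Lip}W,\ \operatorname{Lip}\nabla U\le1/Q,\qquad \operatorname{Lip}U\le\tfrac12,\qquad|M|\le C_0,\quad\operatorname{Lip}M\le D .$$

They form a convex set, compact in the uniform norm. Put $\Phi(\theta)=\theta+U(\theta)$, and let $\hat F,\hat G$ denote $F,G$ evaluated at $(\Phi,y_\rho+W,M)$. Define a continuous map by

$$M_{\rm new}=-\langle\hat G\rangle,\qquad W_{\rm new}=h\mathcal S\hat G-h\langle\hat F\rangle,\qquad U_{\rm new}=\mathcal S(W_{\rm new}+h\hat F).\tag{16}$$

Both $\phi$ and $\psi$ increase strictly with $\theta$, so the chain rule holds almost everywhere. Since $G_\mu=O(h)$, it gives $\hat G'=G_\phi\Phi'+O(1/Q)$ and $\hat F'=O(D)$.

The sequence $\Phi'(\theta+k\rho)$, $k\le q$, has total variation at most 2. Summation by parts and Eq. (15) therefore bound the partial sums of $\hat G'$ by $O(D)$. It follows that $\operatorname{Lip}M_{\rm new}=O(D/Q)$. With Eq. (14), the other new functions satisfy, in turn,

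$$|W|,\ \operatorname{Lip}W,\ \operatorname{Lip}\nabla U=O(hD),\qquad|U|=O(hD^2),\qquad\operatorname{Lip}U=O(hQD).\tag{17}$$

Also $|M_{\rm new}|\le\sup|G|\le C_0$. For small $\varepsilon$ and large $Q$ the set maps into itself, and Schauder's theorem gives a fixed point. It satisfies

$$\nabla U=W+h\hat F,\qquad\nabla W=h(M+\hat G).\tag{18}$$

Thus, for every $\theta$, the points $(\Phi,y_\rho+W)(\theta+k\rho)$ form an orbit of Eq. (9) at $\mu=M(\theta)$, with $\phi_q=\phi_0+p$ and $y_q=y_0$.

Equation (13) follows from $M=-\langle\hat G\rangle$ and Eqs. (12) and (17). Summing by parts again, now with Eq. (17), gives

$$-qM'(\theta)=\sum_{k<q}G_\phi+O(\varepsilon).\tag{19}$$

In particular $M'=O(1/Q)$. Since $M$ has period $1/q$, its oscillation is $O(Q^{-2})$.

We next find the stable part of this curve. The function $\Sigma(s)=g_1B'(s)+g_2B'(s+\zeta)$ has mean zero. By condition 2, it has a nonzero jump at $s=-\zeta$. It is therefore negative somewhere away from $0$ and $-\zeta$. By compactness in $\zeta$, there is a fixed $c_3>0$ and an interval of length $c_3$ on which

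$$\Sigma(s)\le-c_3,\qquad\|s\|\ge c_3,\qquad\|s+\zeta\|\ge c_3 .$$

Let $q\theta$ range over this interval. The displacements in Eq. (17) are $O(\varepsilon/Q)$, too small to carry any point of the orbit across a corner. The derivative of Eq. (12) then gives

$$\sum_{k<q}B'(\phi_k)=B'(q\theta)+O(\varepsilon),\qquad\sum_{k<q}B'(\psi_k)=B'(q\theta+\zeta)+O(\varepsilon).\tag{20}$$

Hence $\sum G_\phi\le-c_3+O(\varepsilon)$. By Eq. (19), $M$ sweeps out an interval $I_\rho$ of length at least $c_2Q^{-2}$.

Let $\mathcal M$ be the derivative of $q$ iterates at one of these orbits. Each step has determinant $1+h(F_\phi+G_y-G_\phi)+O(h^2)$. By Eq. (20),

$$h^{-1}\log\det\mathcal M\le2\kappa(p-q\omega)+|f_1|+|f_2|+|g_1|+2|g_2|+O(\varepsilon).$$

We fix $L$ large enough to make this negative. Then $0<\det\mathcal M<1$.

For the trace, use tangent coordinates $(\alpha,\beta)=(d\phi,q\,dy)$. Put $m=\max_{k\le q}(|\alpha_k|+|\beta_k|)$ and $\nu=hQD$. The variational equations are

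$$\alpha_{k+1}-\alpha_k=\beta_k/q+O(hm),\qquad\beta_{k+1}-\beta_k=hqG_\phi\alpha_k+O(h|\beta_k|).$$

The total variation of $\alpha$ is $O(m)$. Summation by parts gives $\beta_k=\beta_0+O(\nu m)$, and then $\alpha_k=\alpha_0+k\beta_0/q+O(\nu m)$. Hence $m=O(|\alpha_0|+|\beta_0|)$ and

$$\mathcal M=\begin{pmatrix}1&1\\0&1\end{pmatrix}+O(\nu).$$

For initial data $(1,0)$, the total variation of $\alpha$ is only $O(\nu)$, so $\mathcal M_{21}=hq\sum G_\phi+O(\nu^2)$. Since $\nu^2=hQ\varepsilon$,

$$\det(I-\mathcal M)\ge hq\,(c_3-O(\varepsilon))>0,\qquad\det(I+\mathcal M)=4+O(\nu)>0 .$$

Together with $0<\det\mathcal M<1$, these inequalities place both multipliers inside the unit circle. The cycle is attracting.

The last assertion of (D) requires more precision than Eq. (13), and we obtain it from an area balance. The integral $\int W\Phi'$ is unchanged by the shift $\theta\mapsto\theta+\rho$. Substitute Eq. (18) into this identity, and use $\int WW'=0$ and $\int M\nabla U'=0$. The result is the exact relation

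$$\int(M+\hat G)\Phi'+\int W(\hat F'-\hat G')+h\int\hat G\hat F'=0.\tag{21}$$

Now suppose $p-q\omega\ge-L-2$, so that $y_\rho=O(1/Q)$. Introduce the functions

$$g=g_1B+g_2B(\cdot+\delta),\quad f=f_1B+f_2B(\cdot+\delta),\quad b=\lambda g_2B'(\cdot+\delta),\quad V=b+f'-g' .$$

They have mean zero and do not depend on $\rho$. For $y=O(1/Q)$, we have $G=g(\phi)+O(1/Q)$. The bounded derivatives $G_\phi,F_\phi,G_y$ equal $g',f',b$ up to $O(1/Q)$, outside a set of $\phi$ of measure $O(1/Q)$.

Change variables to $\phi=\Phi(\theta)$ in Eq. (21). We have $W\circ\Phi^{-1}=W+O(Q^{-2})$ and $M=\mu_\rho+O(Q^{-2})$, where $\mu_\rho=M(0)$. Moreover, $W$, $W'$, $M'$, and $h$ are all $O(1/Q)$. Up to $O(Q^{-2})$, the three terms are therefore

$$\mu_\rho+\int G(\phi,0,\mu_\rho)\,d\phi+\int Wb,\qquad\int W(f'-g'),\qquad h\int gf' .$$

By Eqs. (14) and (16),

$$\int WV=h\int\hat G\,\mathcal S^*V-h\int\hat F\langle V\rangle=h\int V\mathcal Sg+O(hD/Q).$$

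Consequently

$$\mu_\rho+\int G(\phi,0,\mu_\rho)\,d\phi+h\int gf'=-h\int V\mathcal Sg+O(Q^{-2}).\tag{22}$$

The left side is the same function of $\mu_\rho$ for every $\rho$, and its slope is $1+O(h)$.

It remains to compare the right sides for two such fractions $\rho_1,\rho_2$, whose operators we mark by subscripts. Put $\chi_1=\mathcal S_1g$ and $\chi_2=\mathcal S_2^*V$. By Eq. (14), $\chi_1$, $\chi_1'=\mathcal S_1g'$, and $\chi_2$ are $O(D)$. Also $g=\nabla_1\chi_1+O(1/Q)$ and $V=\nabla_2^*\chi_2+O(1/Q)$. Hence

$$\int V\mathcal S_1g-\int V\mathcal S_2g=\int\chi_2(\theta)\,[\chi_1(\theta+\rho_2)-\chi_1(\theta+\rho_1)]\,d\theta+O(D/Q)=O(D^2/Q).$$

Since $hD^2/Q=\varepsilon Q^{-2}$, Eq. (22) gives $\mu_{\rho_1}-\mu_{\rho_2}=O(Q^{-2})$. This completes the proof of (D).

We can now count rhythms. The periods in (D) equal $q(3\omega+1)+O(Q)$, and $\omega$ is of order $1/h\ge Q/\varepsilon$. For small $c_1$, different denominators therefore give different periods.

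To prove (B), it suffices by Eq. (11) to treat $\mu$ in a fixed compact interval $I\subset(-\infty,0)$. Choose $Y$ with $I\subset(-\kappa Y^2,0)$, and take $D=2Q$. Given a subinterval $J\subset I$, let $J'$ be the interval of $\rho<\omega$ for which $-\kappa(\rho-\omega)^2$ lies in the middle third of $J$. Its length is comparable to $|J|$.

Consider the pairs $(p,q)$ with $Q\le q<2Q$ and $p/q\in J'$. As $Q\to\infty$, a proportion $6/\pi^2+o(1)$ of them are coprime, and at least $1/2-o(1)$ satisfy condition 2. Both estimates are uniform in $\omega$ and $\delta$. Because $6/\pi^2>1/2$, there are at least $cQ^2|J|$ admissible fractions once $Q$ is large in terms of $|J|$.

For sufficiently small $h$, Eq. (13) places their intervals in $J$. It also shows that these intervals overlap with bounded multiplicity, since the fractions are at least $(2Q)^{-2}$ apart. Now cut $J$ into cells shorter than $c_2Q^{-2}/4$. The cells contained in some $I_\rho$ fill a proportion at least $c_4$ of $J$, where $c_4>0$ depends only on $I$.

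We repeat this construction inside every cell, using successive scales $Q_1,Q_2,\dots$ with $Q_{j+1}\ge2Q_j$. The scales and nested partitions can be chosen independently of $h$. Any fixed number $m$ of steps is valid for all sufficiently small $h$.

For $\mu$ uniformly distributed in $I$, each step supplies a cycle of a new period with probability at least $c_4$, conditionally on the preceding cell. The number of periods thus stochastically dominates a binomial variable with parameters $m$ and $c_4$. Letting $h\to0$ and then $m\to\infty$ proves (B).

To prove (C), we take $Y=1$ and use prime denominators. For $q\nmid p$, the Koksma and Erdős–Turán inequalities [14] give condition 3 whenever

$$D\ge C\Big(1+\sum_{j=1}^{q-1}\frac1{j\,\|jp/q\|}\Big),$$

with $C$ an absolute constant. For prime $q$, the mean of the right side over $p=1,\dots,q-1$ is $O(\log^2q)$. Given $\epsilon_0>0$, we may therefore take $D=C'\log^2Q$ so that, for large $Q$, at most a fraction $\epsilon_0$ of the residues modulo $q$ are zero or violate condition 3.

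Call a prime $q\in[Q,2Q)$ *usable* if neither $\lfloor q\omega\rfloor-L$ nor $\lfloor q\omega\rfloor-L-1$ is such a residue. One of these two numerators also satisfies condition 2, and so gives an admissible fraction with $p-q\omega\ge-L-2$.

Each prime is unusable for a set of $\omega\bmod1$ of measure at most $2\epsilon_0$. By Markov's inequality, at least half of the primes are usable, except on a set of measure at most $4\epsilon_0$. On $[h_0/2,h_0]$, the derivative $-d\omega/dh$ is comparable to $h_0^{-2}$. The exceptional values of $h$ thus form a fraction $O(\epsilon_0)$, which we make smaller than 1%.

Finally, choose $Q=c/[h_0\log^4(1/h_0)]$, with $c$ small enough that $hQD^2\le c_1$. For a nonexceptional $h$, the prime number theorem and (D) supply of order $Q/\log Q$ intervals with distinct denominators. Each has length at least $c_2Q^{-2}$, and all lie in one interval of length $O(Q^{-2})$. Some subinterval therefore belongs to a fixed positive proportion of them. There $\mu=o(1)$ by Eq. (13), so $|\xi-\xi_*(h)|\le h^3$. This proves (C).

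These results have three implications. First, the reduction to two effective weights places no limit on the number of rhythms a triad can hold. Second, high multistability is typical within the layer of (B), so that no particular resonance has to be tuned. Third, it comes from the timing of threshold crossings relative to the synaptic delay: near the fold the continuum limit has at most one stable cycle, while the discrete circuit has arbitrarily many. The layer is thin and the cycles are long and weakly attracting, so the results do not imply a large memory in the presence of noise. Our counts are also only lower bounds. It remains open whether the exponent in (C) is optimal, and whether one triad can have infinitely many attractors.

---

[1] C. C. Canavier, D. A. Baxter, J. W. Clark, and J. H. Byrne, J. Neurophysiol. **69**, 2252 (1993).

[2] M. S. Caudill, S. F. Brandt, Z. Nussinov, and R. Wessel, *Equivalent dynamics from disparate synaptic weights in a prevalent visual circuit*, arXiv:0903.2569.

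[3] J. Wu, R. Zhang, and X. Zou, *Multiple periodic patterns via discrete neural nets with delayed feedback loops*, Int. J. Bifurcation Chaos **14**, no. 8 (2004).

[4] K. Morrison, A. Degeratu, V. Itskov, and C. Curto, *Diversity of emergent dynamics in competitive threshold-linear networks*, arXiv:1605.04463.

[5] F. Avram, *Threshold networks: global convergence, arbitrary multistability, and cusp bifurcations*, arXiv:2611.41786.

[6] S. E. Newhouse, Topology **13**, 9 (1974).

[7] U. Feudel, C. Grebogi, B. R. Hunt, and J. A. Yorke, Phys. Rev. E **54**, 71 (1996).

[8] D. J. W. Simpson, *Sequences of periodic solutions and infinitely many coexisting attractors in the border-collision normal form*, arXiv:1312.2651.

[9] D. J. W. Simpson, *Scaling laws for large numbers of coexisting attracting periodic solutions in the border-collision normal form*, arXiv:1403.4678.

[10] A. Chenciner, Invent. Math. **80**, 81 (1985).

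[11] G. Zames and P. L. Falb, SIAM J. Control **6**, 89 (1968). For discrete time, see R. P. O'Shea and M. I. Younis, IEEE Trans. Autom. Control **12**, 719 (1967).

[12] D. J. W. Simpson and J. D. Meiss, Nonlinearity **22**, 1123 (2009).

[13] H. Rüssmann, *Kleine Nenner I*, Nachr. Akad. Wiss. Göttingen Math.-Phys. Kl. II, 67 (1970).

[14] L. Kuipers and H. Niederreiter, *Uniform Distribution of Sequences* (Wiley, New York, 1974), Chap. 2, Theorems 2.5 and 5.1.
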